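# The law of large numbers for set-indexed sums of exchangeable arrays

Claude

*Autonomous unpublished manuscript*

*We characterize the classes of subsets of $[0,1]^d$ over which the partial sums of an integrable, centered, separately or jointly exchangeable array obey the uniform law of large numbers. The law is equivalent to finitely many deterministic conditions on the class, each of which can be stated through an entropy in a cut norm or through a hereditary discrepancy.*

## 1. Introduction

Let $X=\{X_j: j\in\mathbb N^d\}$ be an array of integrable real random variables and let $\mathcal A$ be a class of Borel subsets of $[0,1]^d$. Write $[n]=\{1,\dots,n\}$ and $I_{nj}=\prod_k((j_k-1)/n,\,j_k/n]$. Given Borel measures $\lambda_n$ on $(0,1]^d$ with $\lambda_n(I_{nj})\le n^{-d}$, put
$$S_n(X,A)=\sum_{j\in[n]^d}X_j\,\lambda_n(A\cap I_{nj}).\tag{1}$$
The main examples are Lebesgue measure and the *discrete case* $\lambda_n=n^{-d}\sum_j\delta_{j/n}$. We ask when
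$$\sup_{A\in\mathcal A}|S_n(X,A)|\to0 .\tag{2}$$

Bass and Pyke [3] proved a uniform strong law for i.i.d. arrays under a condition on the boundaries of the sets, and Krengel and Pyke [13] extended it to stationary arrays. Giné and Zinn [11] settled the i.i.d. case. They showed that for nonzero centered $X$ the validity of (2) does not depend on the distribution, and that (2) holds exactly when the $\ell_1$ metric entropy of the discretized class is $o(n^d)$.

Here we settle the problem for exchangeable arrays. An array is *separately exchangeable* if its law is invariant under arbitrary permutations of each of the $d$ indices. It is *jointly exchangeable* if this holds when one permutation acts on all the indices. Products $\xi_i\eta_j$ of independent i.i.d. sequences, the summands of $U$-statistics and random graphs sampled from a kernel are examples. In both cases $n^{-d}\sum_{j\in[n]^d}X_j$ converges a.s. and in $L_1$, by the reverse martingale theorem (see [8]). We denote the limit by $\bar X$ and call $X$ *centered* if $\bar X=0$.

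Both conclusions of [11] change form in this setting. To describe the dependence on the distribution, write $j_e=(j_k)_{k\in e}$ for $e\subset[d]$. By the Aldous–Hoover theorem ([1]; [12], Chapter 7), a separately exchangeable array can be represented as
$$X_j=f\big((\xi^e_{j_e})_{e\subset[d]}\big),\tag{3}$$
where the $\xi^e_i$ are independent and uniform on $[0,1]$. Let $E_e$ integrate out the variable $x_e$ of $f$. For a family $\mathcal S$ of nonempty subsets of $[d]$, the corresponding Hoeffding component is
$$f_{\mathcal S}=\prod_{e\in\mathcal S}(1-E_e)\prod_{e\notin\mathcal S,\ e\ne\emptyset}E_e\,f .$$
These components add up to $f$, and the one with empty $\mathcal S$ represents $\bar X$.

A *pattern* is a nonempty family of nonempty subsets of $[d]$, none of which contains another. The maximal members of a nonempty $\mathcal S$ form a pattern $\max\mathcal S$. The *type* of $X$ is the set of patterns $\max\mathcal S$ for which $f_{\mathcal S}\neq0$. For instance, the only pattern of a nonconstant i.i.d. array is $\{[d]\}$. The only pattern of a nonzero array $\xi_i\eta_j$ with centered factors is $\{\{1\},\{2\}\}$.

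Next we define the conditions on the class. For arrays on $[n]^d$ let $\langle y,t\rangle=n^{-d}\sum_jy_jt_j$, and put
$$T_n=\big\{(n^d\lambda_n(A\cap I_{nj}))_{j\in[n]^d}:A\in\mathcal A\big\},\qquad \|y\|_{T_n}=\sup_{t\in T_n}|\langle y,t\rangle|.\tag{4}$$
The supremum in (2) is the seminorm $\|X\|_{T_n}$, so it is measurable. A function on $[n]^e$ will be regarded as an array on $[n]^d$ through $j\mapsto j_e$.

For a pattern $\mathcal E$, an *$\mathcal E$-box* with *faces* $B_e\subset[n]^e$ is the set $B=\{j: j_e\in B_e\text{ for all }e\in\mathcal E\}$. The associated cut norm is $|t|_{\mathcal E}=\max_B|\langle t,1_B\rangle|$.

The *entropy* $H_n^{\mathcal E}(\tau,k)$ is the least $h\ge 0$ for which there are families $\mathcal F_e$, $e\in\mathcal E$, of at most $\exp(hn^{|e|})$ subsets of $[n]^e$ with the following property:

> Every $t\in T_n$ is within $\tau$, in the norm $|\cdot|_{\mathcal E}$, of a linear combination with coefficients in $[-1,1]$ of at most $k$ indicators of boxes, each of which has *at least one* face $B_e$ in its family $\mathcal F_e$.

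The other faces are unrestricted. If there are no such families, the entropy is $+\infty$.

A *coloring* of a set $J$ is a function $u$ with $|u|=1_J$. The *discrepancy* is
$$D_n^{\mathcal E}=\max_{(B_e)}\ \min_{(u_e)}\Big\|\prod_{e\in\mathcal E}u_e\Big\|_{T_n},$$
where $B_e\subset[n]^e$ and $u_e$ ranges over the colorings of $B_e$. Lastly, with independent Rademacher variables $\varepsilon^e_i$, let
$$\varepsilon^{\mathcal E}_j=\prod_{e\in\mathcal E}\varepsilon^e_{j_e},\qquad w^{\mathcal E}(T_n)=E\|\varepsilon^{\mathcal E}\|_{T_n}.$$

Theorems 1 and 2 show that a centered separately exchangeable array satisfies (2), a.s. or in probability, if and only if the following holds for every pattern $\mathcal E$ in its type: for each $\tau>0$ there is a $k$ with $H^{\mathcal E}_n(\tau,k)\to0$. An equivalent condition is $D_n^{\mathcal E}\to0$. Theorem 3 treats jointly exchangeable arrays.

In the discrete case the conditions for different patterns are logically independent (Proposition 1). The criterion of [11] is thus one of $4$ basic criteria when $d=2$, and one of $18$ when $d=3$. Ordinary metric entropy cannot replace $H_n^{\mathcal E}$: already for products of two sequences of signs, no choice of pseudometrics gives a criterion of the form in [11] that is valid for all sequences $T_n$ (Proposition 2).

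Uniform laws for $U$-processes [2] and for exchangeable arrays [6] concern classes of functions of the observations, rather than sets of sites. For suprema of Gaussian bilinear forms there are chaining upper bounds and Sudakov-type lower bounds ([18], Chapter 15; [4]), but those bounds do not match.

Our main step is Lemma 3, which separates the variables of a multilinear supremum. It uses random sparsification before a union bound, a device employed for instance by Conlon and Gowers [5]. The cut norm and the energy argument come from Frieze and Kannan [10]. The discrepancy criterion is a multilinear version of Elton's theorem [9], which enters its proof.

## 2. Results and proofs

Unless a class $\mathcal A$ is mentioned, the $T_n$ are arbitrary nonempty subsets of $[-1,1]^{[n]^d}$. We often write $\|\cdot\|$ for $\|\cdot\|_{T_n}$. Two standard facts are used repeatedly.

**(A)** Let $q$ be a seminorm on $\mathbb R^N$, and let $Y$ have independent centered coordinates bounded by $1$. Then $Eq(Y)\le Eq(\varepsilon)$, where $\varepsilon$ is a Rademacher vector. Indeed, $Y$ can be realized as $E(\varepsilon\mid Y)$.

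**(B)** ([17]) Let $Z$ be a function of independent variables, the $i$th of which can change it by at most $b_i$, and let $\sum b_i^2\le b^2$. Then $Ee^{s(Z-EZ)}\le e^{s^2b^2/8}$ for all real $s$. Hence each tail of $Z-EZ$ at level $s>0$ has probability at most $e^{-2s^2/b^2}$. For $M$ such functions,
$$E\max|Z-EZ|\le b\,\big(\tfrac12\ln 2M\big)^{1/2}.$$

Call $\phi=\phi_\emptyset(x_\emptyset)\prod_{e\in\mathcal S}\phi_e(x_e)$ an *$\mathcal S$-product* if all its factors are bounded by $1$ and $\int\phi_e=0$ for $e\in\mathcal S$. The projection $f\mapsto f_{\mathcal S}$ is bounded on $L_1$, is symmetric, and maps indicators of product sets to $\mathcal S$-products. Therefore $f_{\mathcal S}$ is an $L_1$ limit of linear combinations of $\mathcal S$-products, and $f_{\mathcal S}=0$ if and only if $\int f\phi=0$ for every $\mathcal S$-product $\phi$.

Note also that $\varepsilon^{\mathcal S}=\prod_{e\in\mathcal S}\varepsilon^e$ has the law of $\varepsilon^{\max\mathcal S}$, since each nonmaximal factor can be absorbed into a maximal one.

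We first show that the distribution of $X$ matters only through its type.

**Theorem 1.** *For an integrable, centered, separately exchangeable array $X$, the following are equivalent:*

(i) *$\|X\|_{T_n}\to0$ a.s.;*

(ii) *$\|X\|_{T_n}\to0$ in probability;*

(iii) *$w^{\mathcal E}(T_n)\to0$ for every pattern $\mathcal E$ in the type of $X$.*

**Proof.** Clearly (i) implies (ii). Assume (ii). The variables $\|X\|\le\langle|X|,1\rangle$ are uniformly integrable, so $E\|X\|\to0$. Let $f_{\mathcal S}\ne0$, and choose an $\mathcal S$-product $\phi$ with $\int f\phi\neq0$.

Fix $z\in[-1,1]^{\mathcal S}$. Conditionally on the signs $\varepsilon$, let the $\xi^e_i$ be independent, with density $1+z_e\varepsilon^e_i\phi_e$ for $e\in\mathcal S$ and density $1$ for other $e$. Unconditionally they are independent and uniform, so (3) still defines a copy of $X$. The array $Y(z)=E(\phi_\emptyset(\xi^\emptyset)X\mid\varepsilon)$ satisfies
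$$E\|Y(z)\|\le E\|X\|,\qquad Y_j(z)=\int f\,\phi_\emptyset\prod_{e\in\mathcal S}(1+z_e\varepsilon^e_{j_e}\phi_e).$$
Each coefficient of a polynomial of bounded degree is a fixed linear combination of finitely many of its values. The coefficient of $\prod z_e$ in $Y(z)$ is $(\int f\phi)\,\varepsilon^{\mathcal S}$. Thus $E\|\varepsilon^{\mathcal S}\|\to0$, which is (iii).

Assume (iii). Let $f_{\mathcal S}\neq0$, let $\phi$ be any $\mathcal S$-product, and put $Z_n=\|\prod_{e\in\mathcal S}\phi_e(\xi^e)\|$. Applying (A) to one factor at a time gives $EZ_n\le E\|\varepsilon^{\mathcal S}\|\to0$. A variable $\xi^e_i$ changes $Z_n$ by at most $2n^{-|e|}$, so (B) applies with $b^2=2^{d+2}/n$. By the Borel–Cantelli lemma, $Z_n\to0$ a.s.

Now $f$ is a finite linear combination of such products plus a remainder of arbitrarily small $L_1$ norm. If $R$ is the array represented by the remainder, then $\limsup\|X\|\le\lim\langle|R|,1\rangle$ a.s. The right side has expectation $E|R_j|$, and (i) follows. ∎

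The central result identifies the sequences $T_n$ that satisfy the law for a single pattern.

**Theorem 2.** *For a pattern $\mathcal E$ with $m$ members, the following are equivalent:*

(i) *$w^{\mathcal E}(T_n)\to0$;*

(ii) *for every $\tau\in(0,1)$ there is a $k$ such that $H_n^{\mathcal E}(\tau,k)\to0$;*

(iii) *$H_n^{\mathcal E}(\tau,\lceil4^m/\tau^2\rceil)\to0$ for every $\tau\in(0,1)$;*

(iv) *$D_n^{\mathcal E}\to0$.*

The proof needs five lemmas. Nonempty families $\mathcal F_e$, depending on $n$, are called *small* if $\ln\#\mathcal F_e=o(n^{|e|})$. Given such families, a box is *tame* if $B_e\in\mathcal F_e$ for at least one $e\in\mathcal E$.

**Lemma 1.** *For small families, the set $\mathcal B_n$ of indicators of tame boxes satisfies $w^{\mathcal E}(\mathcal B_n)\to0$.*

**Proof.** Let $\mathcal G_e$ consist of the products $\prod_{k\in e}g_k$, where $g_k:[n]^e\to\{-1,0,1\}$ does not depend on coordinate $k$. Then $\#\mathcal G_e\le3^{dn^{|e|-1}}$. For a function $v$ on $[n]^e$ put $\kappa_e(v)=\max_{g\in\mathcal G_e}|\langle v,g\rangle|$.

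Let $y$ be a product of $\{-1,0,1\}$-valued arrays, each independent of some coordinate in $e$. Fixing the coordinates outside $e$ turns $y$ into a member of $\mathcal G_e$, so
$$|\langle v,y\rangle|\le\kappa_e(v).\tag{5}$$
No other member of $\mathcal E$ contains $e$, so (5) gives $|\langle\varepsilon^{\mathcal E},1_B\rangle|\le\kappa_e(\varepsilon^e1_{B_e})$ for each $e\in\mathcal E$. By (B),
$$E\max_{F\in\mathcal F_e}\kappa_e(\varepsilon^e1_F)\le\big(2n^{-|e|}\ln(2\,\#\mathcal F_e\,\#\mathcal G_e)\big)^{1/2}\to0.\tag{6}$$
Summing over $e$ finishes the proof. ∎

List $\mathcal E$ as $e_1,\dots,e_m$ with $|e_1|\le\dots\le|e_m|$. Write $V_r=[n]^{e_r}$, $N_r=\#V_r$ and $\varepsilon_r=\varepsilon^{e_r}$. For a nonrandom array $y$ and $0\le r\le m$, define
$$\|y\|_r=E\|y\,\varepsilon_{r+1}\cdots\varepsilon_m\|.$$
Then $\|y\|_m=\|y\|$, $\|1\|_0=w^{\mathcal E}(T_n)$ and $E\|y\varepsilon_r\|_r=\|y\|_{r-1}$. A *$p$-random* subset contains each point independently with probability $p$.

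**Lemma 2.** *Fix $r\le m$ and $p_1,\dots,p_{r-1}\in(0,1)$. Let $J_l\subset V_l$, $l<r$, be independent $p_l$-random sets. With probability tending to $1$, we have $\#J_l\le2p_lN_r$ for all $l<r$, and*
$$\|u_1\cdots u_{r-1}v\|_r\le 2p_1\cdots p_{r-1}\,N_r^{-1}\sum_{i\in V_r}|v_i|\tag{7}$$
*for all colorings $u_l$ of $J_l$ and all $v\in\mathbb R^{V_r}$.*

**Proof.** The first assertion follows from $n\le N_l\le N_r$ and the weak law of large numbers.

For the second, fix $i\in V_r$. Among the $j$ with $j_{e_r}=i$, let $Z_i$ be the proportion satisfying $j_{e_l}\in J_l$ for all $l<r$. Its mean is $p_1\cdots p_{r-1}$. It depends on $n^{|e_l\setminus e_r|}$ of the indicators defining $J_l$, and each of them changes it by at most $n^{-|e_l\setminus e_r|}$. Since $e_l\not\subset e_r$, (B) applies with $b^2=m/n$. There are at most $n^d$ values of $i$, so $\max_iZ_i\le2p_1\cdots p_{r-1}$ with probability tending to $1$. This implies (7). ∎

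We call $J=(J_1,\dots,J_{r-1})$ *regular* when the conclusions of Lemma 2 hold. The next lemma passes from independent random signs to all choices of signs.

**Lemma 3.** *If $w^{\mathcal E}(T_n)\to0$, there are functions $\psi_l\ge0$ on $\{-1,1\}^{V_l}$, depending on $n$, such that $E\psi_l(\varepsilon_l)\to0$ and*
$$\|x_1\cdots x_m\|\le\sum_{l\le m}\psi_l(x_l)\qquad\text{for all }x_l\in\{-1,1\}^{V_l}.$$

**Proof.** Call nonnegative functions $\psi_1,\dots,\psi_r$ *admissible* if $\|x_1\cdots x_r\|_r\le\sum_{l\le r}\psi_l(x_l)$ for all sign arrays $x_l$. Let $a_{r,n}$ be the infimum of $\sum_lE\psi_l(\varepsilon_l)$ over admissible functions. Then $a_{1,n}=w^{\mathcal E}(T_n)\to0$. We prove $a_{r,n}\to0$ by induction on $r$.

Let $r\geq2$, fix $p\in(0,1)$, and take $J$ as in Lemma 2 with all $p_l=p$. Define
$$\psi(x)=E_J\max_u\Big|\,\|u_1\cdots u_{r-1}x\|_r-\|u_1\cdots u_{r-1}\|_{r-1}\Big|,$$
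where the maximum is over colorings $u_l$ of $J_l$. This maximum never exceeds $1$. For regular $J$ it has at most $2^{2mpN_r}$ terms. When $x=\varepsilon_r$, each difference inside the absolute value has mean zero and, by (7), satisfies (B) with $b=4p^{r-1}N_r^{-1/2}$. Hence
$$\limsup_nE\psi(\varepsilon_r)\le4p^{r-1}\sqrt{mp}.\tag{8}$$

Since $E\prod_{l<r}1_{J_l}=p^{r-1}$ at every site, Jensen's inequality gives
$$p^{r-1}\|x_1\cdots x_r\|_r\le E_J\Big\|x_r\prod_{l<r}x_l1_{J_l}\Big\|_r\le E_J\Big\|\prod_{l<r}x_l1_{J_l}\Big\|_{r-1}+\psi(x_r).$$
Let $\zeta_l$ equal $1$ on $J_l$ and consist of new independent Rademacher variables off $J_l$. Then $\prod_{l<r} x_l1_{J_l}=E(\prod_{l<r} x_l\zeta_l\mid J)$. If $\psi_1,\dots,\psi_{r-1}$ are admissible, a second use of Jensen's inequality yields
$$p^{r-1}\|x_1\cdots x_r\|_r\le\sum_{l<r}E\psi_l(x_l\zeta_l)+\psi(x_r).$$
The function $x\mapsto E\psi_l(x\zeta_l)$ has the same uniform average as $\psi_l$. Together with (8), this gives
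$$\limsup_n a_{r,n}\le p^{1-r}\limsup_na_{r-1,n}+4\sqrt{mp}=4\sqrt{mp}.$$
Now let $p\to0$. ∎

The following covering estimate adapts Talagrand's proof of the dual Sudakov inequality ([15], Section 3.3) to the discrete cube.

**Lemma 4.** *Let $G\subset\{-1,1\}^N$ have uniform measure at least $3/4$, let $K=\operatorname{conv}(G\cup-G)$, and let $L\ge1$. There is a family $\mathcal F$ of at most $4e^{N/L^2}$ subsets of $[N]$ such that every $B\subset[N]$ satisfies $1_B-1_F\in32LK$ for some $F\in\mathcal F$.*

**Proof.** A hyperplane contains at most half of the cube, so $K$ is the unit ball of a norm $q$. The Khinchin–Kahane inequality, in the form proved in [14], states that $Eq(\varepsilon)^2\le2(Eq(\varepsilon))^2$. As $P\{q(\varepsilon)>1\}\le1/4$, Cauchy–Schwarz gives $Eq(\varepsilon)\le1+2^{-1/2}Eq(\varepsilon)$. Thus $Eq(\varepsilon)\le4$.

Let $\mu_B$ be the product measure on the cube with mean $1_B/L$. By (A), $\int q(x-1_B/L)\,d\mu_B\le8$. So $W_B=\{x:q(x-1_B/L)\le16\}$ has $\mu_B$-measure at least $1/2$. The density of $\mu_B$ with respect to the uniform measure has second moment at most $e^{N/L^2}$. By Cauchy–Schwarz, $W_B$ has uniform measure at least $\frac14e^{-N/L^2}$.

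Take a maximal family $\mathcal F$ for which the sets $W_F$ are disjoint. It has the stated size. Every $W_B$ meets some $W_F$, and then $q(1_B-1_F)\le32L$. ∎

Elton's theorem [9] says that for every $\delta>0$ there is an $\alpha\in(0,1)$ with the following property. If a seminorm $q$ on $\mathbb R^N$ satisfies
$$q(v)\le N^{-1}\sum_i|v_i|\quad\text{for all }v,\qquad Eq(\varepsilon)\ge\delta,\tag{9}$$
then there is a set $I$ with $\#I\ge\alpha N$ such that $q(v)\ge\alpha N^{-1}\sum|v_i|$ for all $v$ supported on $I$.

We need one set that serves exponentially many seminorms, and a random set does so. The rounding step below is due to Lovász, Spencer and Vesztergombi [16].

**Lemma 5.** *For every $\delta>0$ there is a $\beta=\beta(\delta)\in(0,1)$ with the following property. Let $q$ satisfy (9), and let $\operatorname{disc}(J)$ be the minimum of $q(u)$ over the colorings $u$ of $J$. If $J\subset[N]$ is $p$-random and $1/p$ is an even integer, then*
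$$P\{\operatorname{disc}(J)\le\beta p\}\le\exp(-2\beta^2p^2N).$$

**Proof.** Take $\alpha$ and $I$ from Elton's theorem, and define $\gamma$ by $24\gamma/\alpha^2=5^{-1/\alpha}$. Suppose that more than half of all sets $J\subset[N]$ have $\operatorname{disc}(J)\le\gamma$. Then every subset of $[N]$ is the symmetric difference of two such sets. Adding their colorings shows that
$$\mathbb Z^N\subset2\mathbb Z^N+W,\qquad W=\{v\in[-2,2]^N:q(v)\le2\gamma\}.$$
Since $W$ is convex and contains $0$, iteration gives $2^{-k}\mathbb Z^N\subset\mathbb Z^N+W$ for all $k$. The right side is closed, so it equals $\mathbb R^N$. Hence $\operatorname{vol}W\ge1$.

On the other hand, each section of $W$ parallel to $\mathbb R^I$ lies in an $\ell_1$ ball of radius $4\gamma N/\alpha$. With $s=\#I\geq\alpha N$ and $s!\ge(s/3)^s$, Fubini's theorem gives
$$\operatorname{vol}W\le4^N\frac{(8\gamma N/\alpha)^s}{s!}\le4^N\Big(\frac{24\gamma}{\alpha^2}\Big)^s\le\Big(\frac45\Big)^N.$$
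This contradiction shows that $E\operatorname{disc}(J)\ge\gamma/2$ when $p=1/2$.

A $1/2$-random set splits at random into $1/(2p)$ disjoint $p$-random sets, and $\operatorname{disc}$ is subadditive on disjoint unions. So $E\operatorname{disc}(J)\ge\gamma p$ for a $p$-random $J$. One point changes $\operatorname{disc}(J)$ by at most $1/N$, and (B) gives the assertion with $\beta=\gamma/2$. ∎

**Proof of Theorem 2.** It is clear that (iii) implies (ii).

*(ii) implies (i).* The array $\varepsilon^{\mathcal E}$ is a signed sum of $2^m$ indicators of boxes. Hence (ii) gives $w^{\mathcal E}(T_n)\le2^m\tau+k\,w^{\mathcal E}(\mathcal B_n)$ for suitable small families and large $n$. Apply Lemma 1 and let $\tau\to0$.

*(i) implies (iii).* We first show that (i) yields small families and numbers $\eta_n\to0$ such that
$$|t|_{\mathcal E}\le(2^m-1)\max_{B\text{ tame}}|\langle t,1_B\rangle|+\eta_n,\qquad t\in T_n.\tag{10}$$
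Take $\psi_l$ from Lemma 3 and positive numbers $a_n\to0$ with $E\psi_l(\varepsilon_l)\le a_n$. The sets $G_l=\{\psi_l\le4a_n\}$ have measure at least $3/4$. By convexity in each variable,
$$\|v_1\cdots v_m\|\le4ma_n\qquad\text{whenever }v_l\in\operatorname{conv}(G_l\cup-G_l).$$
For large $n$, apply Lemma 4 to each $G_l$ with $L=a_n^{-1/(2m)}$. The resulting families are small because $L\to\infty$. For any faces $B_1,\dots,B_m$ they contain sets $F_1,\dots,F_m$ with
$$\Big\|\prod_{l}(1_{B_l}-1_{F_l})\Big\|\le4m\,32^m\sqrt{a_n}=:\eta_n .$$
The product expands into the indicator of the box with faces $B_l$ and $2^m-1$ signed indicators of tame boxes. This proves (10). By scaling, (10) is available for every uniformly bounded sequence of sets satisfying (i).

Fix $\tau$, and put $\theta=2^{-m}\tau$ and $k=\lceil\theta^{-2}\rceil$. We construct uniformly bounded sequences $T_n^0=T_n,T_n^1,\dots,T_n^k$, all satisfying (i). Given $T_n^s$, apply (10) to it and take $n$ so large that $\eta_n\le\theta$.

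If $t\in T_n^s$ has $|t|_{\mathcal E}\le\tau$, let $t'=t$. Otherwise some tame box has $|\langle t,1_B\rangle|>\theta$. With the appropriate sign, $t'=t\pm\theta1_B$ then satisfies
$$\langle t',t'\rangle<\langle t,t\rangle-\theta^2.$$
Let $T_n^{s+1}=\{t':t\in T_n^s\}$. This sequence satisfies (i) by Lemma 1.

Initially $\langle t,t\rangle\le1$, so no element changes at all $k$ steps. Thus every member of $T_n^k$ has cut norm at most $\tau$. The unions of the families used in the $k$ steps are still small, and (iii) follows.

*(i) implies (iv).* Color the faces at random. By (A), $D_n^{\mathcal E}\le w^{\mathcal E}(T_n)$.

*(iv) implies (i).* Suppose that $w^{\mathcal E}(T_n)\ge\delta_0>0$ for infinitely many $n$, and consider only these $n$. Define $\beta_r=\beta(\delta_{r-1}/2)$ and $\delta_r=2\beta_r$ for $r=1,\dots,m$. Then choose reciprocals of even integers $p_m,p_{m-1},\dots,p_1$, in this order, so that
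$$2(p_1+\dots+p_{r-1})\le\beta_r^2p_r^2\qquad\text{for every }r.$$
Let $J_l\subset V_l$ be independent $p_l$-random sets. Let $\Omega_r$ be the event that
$$\|u_1\cdots u_r\|_r\ge\delta_r\,p_1\cdots p_r\qquad\text{for all colorings }u_l\text{ of }J_l,\ l\le r.$$
The event $\Omega_0$ is certain.

Condition on a regular $(J_1,\dots,J_{r-1})$ for which $\Omega_{r-1}$ holds. For each choice of colorings, the seminorm
$$q(v)=\frac{\|u_1\cdots u_{r-1}v\|_r}{2p_1\cdots p_{r-1}}$$
satisfies (9) with $\delta=\delta_{r-1}/2$, by (7) and the definition of $\Omega_{r-1}$. There are at most $\exp(\beta_r^2p_r^2N_r)$ such choices. By Lemma 5, the conditional probability that $\Omega_r$ fails is at most $\exp(-\beta_r^2p_r^2N_r)$.

Induction and Lemma 2 now give $P(\Omega_m)\to1$. So $D_n^{\mathcal E}\ge\delta_mp_1\cdots p_m$ for infinitely many $n$, contrary to (iv). ∎

**Remark 1.** For $\mathcal E=\{[d]\}$ every set is a box, and the cut norm is within a factor $2$ of the normalized $\ell_1$ norm. Condition (ii) then says that the $\ell_1$ metric entropy of $T_n$ is $o(n^d)$ at every scale, which is the criterion of [11]. To see this, discretize the coefficients in one direction, and expand the points of a net into level sets in the other.

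For arrays that need not be centered we obtain the following.

**Corollary 1.** *Let $X$ be integrable and separately exchangeable, let $T_n$ be given by (4), and let $\mu$ be a finite Borel measure. Then*
$$\sup_{A\in\mathcal A}|S_n(X,A)-\bar X\mu(A)|\to0$$
*a.s., or equivalently in probability, if and only if both of the following hold:*

(a) *the conditions of Theorem 2 hold for every pattern in the type of $X$;*

(b) *either $\bar X=0$ a.s. or $\sup_{A\in\mathcal A}|\lambda_n(A)-\mu(A)|\to0$.*

**Proof.** The difference equals $S_n(X-\bar X,A)+\bar X(\lambda_n(A)-\mu(A))$, so (a) and (b) give a.s. convergence by Theorems 1 and 2. Conversely, convergence in probability implies convergence in mean, by uniform integrability. Conditioning on $\xi^\emptyset$ then gives (b). Hence $X-\bar X$ satisfies (2) in probability, and (a) follows. ∎

We turn to jointly exchangeable arrays. For $j$ with distinct entries, the representation ([12], Chapter 7) is now
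$$X_j=f\big((\xi_{j(e)})_{e\subset[d]}\big),\qquad j(e)=\{j_k:k\in e\},$$
with independent uniform variables indexed by finite sets. For a permutation $\sigma$ of $[d]$, let $j\sigma=(j_{\sigma(1)},\dots,j_{\sigma(d)})$. The function $f^\sigma(x)=f((x_{\sigma(e)})_e)$ represents the array $(X_{j\sigma})_j$.

Let $\Lambda_{\mathcal E}\subset\mathbb R^{d!}$ be the linear span of the vectors $(\int f^\sigma\phi)_\sigma$, where $\phi$ ranges over the $\mathcal S$-products with $\max\mathcal S=\mathcal E$. For $a\in\mathbb R^{d!}$ put $t^a_j=\sum_\sigma a_\sigma t_{j\sigma}$ and $T_n^a=\{t^a:t\in T_n\}$.

**Theorem 3.** *Let $X$ be integrable, centered and jointly exchangeable. Then $\|X\|_{T_n}\to0$ a.s., or equivalently in probability, if and only if $T_n^a$ satisfies the conditions of Theorem 2 for $\mathcal E$ whenever $\mathcal E$ is a pattern, $a\in\Lambda_{\mathcal E}$ and $\sum|a_\sigma|\le1$. It suffices to check a basis of each $\Lambda_{\mathcal E}$.*

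**Proof.** The last assertion holds because $w^{\mathcal E}(T_n^a)$ is a seminorm in $a$. Entries with repeated indices form finitely many exchangeable arrays of lower dimension. They contribute $O(1/n)$, a.s. and in mean, and we ignore them.

We use a random partition, as is customary in decoupling (see [7]). Let $\chi(v)$, $v\in[n]$, be independent and uniform on $[d]$. Call $i\in[n]^e$ *proper* if $\chi(i_k)=k$ for all $k\in e$. The set $i(e)$ of entries of a proper tuple determines both $e$ and $i$. Given $\mathcal S$, let $U$ be the union of its members.

*Sufficiency.* The vector function $((f^\sigma)_{\mathcal S})_\sigma$ takes values in $\Lambda_{\max\mathcal S}$ a.e., since $(\sum b_\sigma f^\sigma)_{\mathcal S}=0$ for every $b$ orthogonal to that space. So $(f^\sigma)_\sigma$ is an $L_1$ limit of finite sums of terms $a\phi$, with $\phi$ an $\mathcal S$-product and $a\in\Lambda_{\max\mathcal S}$. Also,
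$$d!\sum_jX_jt_j=\sum_\sigma\sum_jX_{j\sigma}t_{j\sigma}.$$
As in Theorem 1, it is therefore enough to show that $\|\Phi\|_{T_n^a}\to0$ a.s., where $\Phi_j=\prod_{e\in\mathcal S}\phi_e(\xi_{j(e)})$.

Let $v_e(i)=\phi_e(\xi_{i(e)})$ for proper $i$, and $v_e(i)=0$ otherwise. Given $\chi$, these variables are independent and centered. Moreover $\Phi_j=d^{|U|}E_\chi\prod_{e\in\mathcal S}v_e(j_e)$. By Jensen's inequality and (A),
$$E\|\Phi\|_{T_n^a}\le d^d\,w^{\max\mathcal S}(T_n^a)+O(1/n)\to0 .$$
Almost sure convergence follows from (B), which again applies with $b^2=O(1/n)$.

*Necessity.* As before, $E\|X\|\to0$. Fix an $\mathcal S$-product $\phi$ and let $a_\sigma=\int f^\sigma\phi$. Independently for each $k\in U$ and $v\in[n]$, choose signs $\omega^e_{k,v}$, indexed by the $e\in\mathcal S$ containing $k$, uniformly subject to their product being $1$.

Given $\varepsilon,\chi,\omega$, let the $\xi$'s be independent. For $e\in\mathcal S$ and proper $i\in[n]^e$, give $\xi_{i(e)}$ the density
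$$1+z_e\,\varepsilon^e_i\Big(\prod_{k\in e}\omega^e_{k,i_k}\Big)\phi_e,\qquad z_e\in[-1,1].$$
Let all the other $\xi$'s be uniform. Unconditionally they are independent and uniform. Thus $Y(z)=E(\phi_\emptyset(\xi_\emptyset)X\mid\varepsilon)$ satisfies $E\|Y(z)\|\le E\|X\|$, and it is a polynomial in $z$ of degree at most $2^d$.

The coefficient of $\prod_{e\in\mathcal S}z_e$ in $Y_j(z)$ comes from choosing, for each $e\in\mathcal S$, one proper tuple in $[n]^e$ with entries among those of $j$. Averaging over $\omega$ removes every choice except those in which the tuples are restrictions of a single proper $i\in[n]^U$. Such an $i$ has distinct entries, and averaging over $\chi$ gives it the weight $d^{-|U|}$. It equals $(j\sigma^{-1})_U$ for exactly $(d-|U|)!$ permutations $\sigma$. Hence the coefficient is
$$c\sum_\sigma a_\sigma\,\varepsilon^{\mathcal S}_{j\sigma^{-1}},\qquad c=\frac{d^{-|U|}}{(d-|U|)!}.$$
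Its inner product with $t$ is $c\langle\varepsilon^{\mathcal S},t^a\rangle$. As in Theorem 1, we conclude that $w^{\max\mathcal S}(T_n^a)\to0$. These vectors $a$ span the spaces $\Lambda_{\mathcal E}$. ∎

**Remark 2.** Suppose that $f^\sigma=f$ for all $\sigma$, as for a $U$-statistic with a symmetric kernel. Then Theorem 3 amounts to applying Theorem 2 to the symmetrized class, once for each pattern $\max\mathcal S$ with $f_{\mathcal S}\ne0$.

For example, take the centered adjacency array of the random graph sampled from a symmetric kernel $W:[0,1]^2\to[0,1]$. The pattern $\{\{1,2\}\}$ occurs unless $W$ is $\{0,1\}$-valued. The patterns $\{\{1\}\}$ and $\{\{2\}\}$ occur unless $\int W(x,y)\,dy$ is constant. The pattern $\{\{1\},\{2\}\}$ occurs unless $W(x,y)=g(x)+g(y)$ for some $g$. All three exceptions are meant almost everywhere.

The next result shows that none of the conditions is redundant.

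**Proposition 1.** *In the discrete case, for every pattern $\mathcal E$ there is a class $\mathcal A$ that fails the conditions of Theorem 2 for $\mathcal E$ and satisfies them for every other pattern.*

**Proof.** For a prime $q$, let $\mathcal A_q$ consist of the sets
$$\Big\{j/q:\ j\in[q]^d,\ \prod_{e\in\mathcal E}x_e(j_e)=1\Big\},$$
where the $x_e$ are sign arrays on $[q]^e$ with $\kappa_e(x_e)\le q^{-1/3}$. On the grid of order $q$, such a set has indicator $(1+\prod x_e)/2$. Let $\mathcal A=\bigcup_q\mathcal A_q$.

By (6), $E\kappa_e(\varepsilon^e)=O(q^{-1/2})$. So with probability tending to $1$ we may take $x_e=\varepsilon^e$ for all $e\in\mathcal E$. Since $\langle\varepsilon^{\mathcal E},1\rangle\to0$ in mean by (5), the law fails for $\mathcal E$.

Let $\mathcal E'\ne\mathcal E$, and take a maximal member $e$ of $\mathcal E\triangle\mathcal E'$. No other member of $\mathcal E\cup\mathcal E'$ contains $e$. By (5), the inner product of $\varepsilon^{\mathcal E'}$ with the product of the $x$'s is bounded in absolute value by $\kappa_e(x_e)$ if $e\in\mathcal E$, and by $\kappa_e(\varepsilon^e)$ if $e\in\mathcal E'$. Also $\langle\varepsilon^{\mathcal E'},1\rangle\to0$ in mean. Thus the value $v_q$ of $w^{\mathcal E'}$ for $\mathcal A_q$ on the grid of order $q$ tends to $0$.

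If $q\nmid n$, the grids of orders $q$ and $n$ share only the point $(1,\dots,1)$. Therefore
$$w^{\mathcal E'}(T_n)\le n^{-d}+\sum_{q\mid n}(q/n)^dv_q .$$
This tends to $0$, because the distinct prime divisors of $n$ have sum at most $n$. ∎

Consequently, in the discrete case, two integrable centered separately exchangeable arrays satisfy (2) for the same classes exactly when they have the same type. In particular, the type does not depend on the representation (3). Every set of patterns is a type, namely that of the sum of the corresponding arrays $\varepsilon^{\mathcal E}$.

Theorem 2 holds for arbitrary sequences $T_n$, and so does the criterion in Remark 1. Our last result shows that covering numbers cannot give a criterion in this generality for product arrays.

**Proposition 2.** *Let $d=2$ and $\mathcal E=\{\{1\},\{2\}\}$. There are no pseudometrics $\rho_n$ on $\{0,1\}^{[n]^2}$ and numbers $a_n>0$ such that, for all sequences $T_n\subset\{0,1\}^{[n]^2}$,*
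$$w^{\mathcal E}(T_n)\to0\iff\ln N(\tau,T_n,\rho_n)=o(a_n)\ \text{ for all }\tau>0,$$
*where $N$ denotes the covering number.*

**Proof.** Suppose they exist. The class of all rectangles $B\times C$ has at most $4^n$ members and has $w^{\mathcal E}\ge1/4$. Using it along a subsequence, with $T_n=\{0\}$ for the other $n$, shows that $a_n=O(n)$.

Arrange the rectangles in a table with rows indexed by $B$ and columns by $C$. By Lemma 1, any sequence of rows or columns satisfies the law. Hence there are $\tau_n\to0$ and $M_n=e^{o(n)}$ such that each row and each column splits into at most $M_n$ cells of diameter at most $2\tau_n$.

Mark a largest cell in each row. Some column has a fraction at least $M_n^{-1}$ of marked entries. So some cell of that column contains marked entries from a fraction at least $M_n^{-2}$ of the rows. Let $T_n$ be the union of the marked cells of those rows. Its diameter is at most $6\tau_n$, so the supposed criterion gives $w^{\mathcal E}(T_n)\to0$.

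However, $T_n$ accounts for a fraction at least $M_n^{-3}$ of all pairs $(B,C)$. Let $Z$ be the Hamming distance from $(\{\varepsilon_1=1\},\{\varepsilon_2=1\})$ to this set of pairs. By (B),
$$M_n^{-3}\le P\{Z=0\}\le\exp(-(EZ)^2/n),$$
so $EZ=o(n)$. Then $w^{\mathcal E}(T_n)\ge\frac14-EZ/n\to\frac14$, a contradiction. ∎

**Remark 3.** In the discrete case with $d=2$, compare the strips $B\times[0,1]$, considered in [11], with the squares $B\times B$, where $B$ ranges over the Borel sets. Each class has $2^n$ traces on the grid, so both obey the law for centered i.i.d. arrays.

The strips also obey it for products $\xi_i\eta_j$ of independent centered i.i.d. sequences, since they are boxes with one fixed face. For the squares, take as faces the two halves of $[n]$. Given any colorings of the halves, let $B$ consist of the larger color class from each half. This gives $\liminf D_n^{\mathcal E}\ge1/16$ for $\mathcal E=\{\{1\},\{2\}\}$. So the squares fail the law for every nonzero product array of this kind.

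## References

[1] Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* **11** 581–598.

[2] Arcones, M. A. and Giné, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.* **21** 1494–1542.

[3] Bass, R. F. and Pyke, R. (1984). A strong law of large numbers for partial-sum processes indexed by sets. *Ann. Probab.* **12** 268–271.

[4] Bednorz, W., Martynek, R. and Meller, R. (2026). Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558.

[5] Conlon, D. and Gowers, W. T. (2016). Combinatorial theorems in sparse random sets. *Ann. of Math.* **184** 367–454.

[6] Davezies, L., D'Haultfœuille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. *Ann. Statist.* **49** 845–862.

[7] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

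[8] Eagleson, G. K. and Weber, N. C. (1978). Limit theorems for weakly exchangeable arrays. *Math. Proc. Cambridge Philos. Soc.* **84** 123–130.

[9] Elton, J. (1983). Sign-embeddings of $l_1^n$. *Trans. Amer. Math. Soc.* **279** 113–124.

[10] Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

[11] Giné, E. and Zinn, J. (1987). The law of large numbers for partial sum processes indexed by sets. *Ann. Probab.* **15** 154–163.

[12] Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer, New York.

[13] Krengel, U. and Pyke, R. (1987). Uniform pointwise ergodic theorems for classes of averaging sets and multiparameter subadditive processes. *Stochastic Process. Appl.* **26** 289–296.

[14] Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Math.* **109** 101–104.

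[15] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[16] Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

[17] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[18] Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.
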